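# Markdown Pricing Under Arbitrary Unknown Seasonality

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who never raises the price sees high prices only early and low prices only late, so the effect of the price is confounded with that of the calendar. For stationary demand, Jia, Li and Ravi [14] determined the regret of such a seller in terms of the *markdown dimension* of the demand family. We ask what can be learned when the demand in each round is multiplied by an unknown factor, assuming only that the factors lie in a fixed range and do not react to the prices. Deterministic policies then have linear regret. We show that randomizing the *dates* of the markdowns restores learning, and we find the optimal regret up to constant factors. Over $T$ rounds it is $\Theta(T/\log^{3/2}T)$ in dimension one, which includes linear, exponential and logit demand, and $\Theta\big(T(\log\log T/\log^3T)^{1/d}\big)$ in dimension $d\ge2$. For unimodal Lipschitz revenue we determine it up to a factor $\log\log T$.

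## 1 Introduction

In markdown pricing, a seller learns an unknown demand function while keeping the prices non-increasing. Jia, Li and Ravi [14] introduced the markdown dimension $d$ of a parametric family. They showed that the optimal regret is $\Theta(\log^2T)$ for $d=0$ and $\tilde\Theta(T^{d/(d+1)})$ for $d\geq 1$. Their policies post a few prices one after another and recover the demand function from the average sales, which form its *profile*.

This step credits every change in sales to the price. Markdowns, however, are mostly used for seasonal goods, whose customer traffic changes over time. An unconstrained seller can cancel such changes by alternating between prices at random. A markdown seller passes from one price to another only once, and if sales then rise, the cause may be the markdown or the date.

> Q1) Can a markdown policy have sublinear regret when the traffic is an arbitrary bounded sequence?

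There is reason to doubt it. The traffic has $T$ free parameters, it may jump in every round, and it can reproduce the effect of any given price path. Nevertheless the answer is yes, which raises two more questions.

> Q2) What is the optimal regret, and does the markdown dimension still govern it?

> Q3) Is a parametric model needed to tell the price from the season?

### 1.1 Our Contributions

1. **Measuring a Single Markdown.** Suppose one markdown is made on a uniformly random date. We estimate its effect with a subgaussian error of order $\log^{-3/2}T$, whatever the traffic is (Theorem 1). This is the basis of our answer to Q1.

2. **Optimal Policies in Every Finite Dimension.** The overall level of demand cannot be separated from the traffic, so the relevant dimension is that of the family enlarged by rescaling. We give policies for each such dimension and each *sensitivity* $s$, the order at which revenue falls near its peak (Theorems 2 and 4).

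3. **Matching Lower Bounds.** Our lower bounds match up to constant factors, including the $\log\log T$ term, and hold even without demand noise (Theorems 3 and 5). This answers Q2.

4. **Nonparametric Demand.** By nesting measurements inside one another, we show that unimodal Lipschitz revenue is harder than linear demand by only a power of $\log\log T$ (Theorem 6). This answers Q3.

| Family | Constant traffic [5, 13, 14] | Arbitrary traffic (this work) |
|---|---|---|
| $d=1$ | $\tilde O(\sqrt T)$ | $\Theta(T/\log^{3/2}T)$ |
| $2\le d<\infty$ | $\tilde O(T^{d/(d+1)})$ | $\Theta\big(T(\log\log T/\log^3T)^{1/d}\big)$ |
| $1\le d<\infty$, optimal prices bounded away from the top price | $\tilde O(T^{d/(d+1)})$ | $\Theta(T/\log^3T)$ |
| Unimodal Lipschitz | $\tilde O(T^{3/4})$ | $\Omega\Big(T\frac{(\log\log T)^{1/2}}{\log^{3/2}T}\Big)$, $O\Big(T\frac{(\log\log T)^{3/2}}{\log^{3/2}T}\Big)$ |

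Table 1: Regret for the hardest families of each type, with $s=2$ in the first three rows.

### 1.2 Related Work

Chen [5] and Jia, Li and Ravi [13] proved the $\tilde\Theta(T^{3/4})$ bound for monotone actions and stationary unimodal Lipschitz rewards. The closest work to ours is [14], from which we take the notions of dimension and sensitivity, and the use of two curves with high-order contact at the top price in lower bounds. Without monotonicity, periodic rewards are studied in [6]. Arbitrary traffic is then no great obstacle, since Exp3 [1] on a price grid has regret $\tilde O(T^{2/3})$ for Lipschitz revenue.

Randomizing the start of a single intervention goes back to Edgington [10], and estimation by inverting a monotone test statistic to Hodges and Lehmann [12]. Recent work on time-series experiments [3, 15] switches the treatment repeatedly, which a markdown seller cannot do. Drucker [8] and Qiao and Valiant [16] showed that arbitrary bounded sequences become predictable at a random time and scale. We borrow the random scale in Section 6.

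Our techniques are related to differentially private continual counting. The traffic in our lower bounds is the Gaussian noise of the binary tree mechanism [4, 9], and we handle adaptivity with a triangular factorization, as in [7]. Bairaktari, Dahl and Larsen [2] recently proved that the $\log^{3/2}n$ error of that mechanism is optimal, and Harrison and Leeman [11] extended this using a score evaluated down a tree. Our exponent $3/2$ has the same origin. In particular, the principle that gaps between subtree maxima are small on average along a random path appears in [2]. Those theorems concern private mechanisms. We need an explicit estimator that works for every fixed sequence, has subgaussian tails and can be nested, and we construct one directly.

## 2 Model and Assumptions

Prices lie in $P=[\frac12,1]$. A *demand function* is a continuous map $D:P\to[\kappa,1]$, where $\kappa\in(0,\frac16]$ is a constant. We write $R(p)=pD(p)$ for the revenue, $f=\log R$, and $p^*=p^*(D)$ for an optimal price. Since $\kappa/2\le R\le 1$,
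$$\tfrac\kappa2\,\big(f(p^*)-f(p)\big)\le R(p^*)-R(p)\le f(p^*)-f(p).\tag{1}$$

Before the first round, nature fixes $D$ in a known family $\mathcal F$ and a *traffic* sequence $a_1,\dots,a_T$. Neither is revealed. A *markdown policy*, which may be randomized, posts prices $p_1\ge\dots\ge p_T$ and observes the sales $Y_t$ after round $t$.

### 2.1 Basic Assumptions

**Assumption 1** (Bounded Traffic). For a known $\sigma\in(0,1]$, every $a_t$ lies in $[e^{-\sigma},1]$.

**Assumption 2** (Bounded Sales). We have $Y_t\in[0,1]$. Given the past and the policy's random seed, $Y_t$ has mean $a_tD(p_t)$.

The traffic does not move the optimal price, so a seller who knew $D$ would post $p^*$ throughout.

**Definition 1** (Regret). $\mathrm{Reg}(\pi,\mathcal F)$ is the supremum of $\mathbb E\sum_t a_t\big(R(p^*)-R(p_t)\big)$ over all $D\in\mathcal F$, traffic sequences and sales distributions satisfying these assumptions.

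Our lower bounds use noiseless sales, $Y_t=a_tD(p_t)$. They therefore also hold for Bernoulli sales, which a policy can simulate from noiseless ones. All results are stated in terms of
$$\eta=\frac{\sigma}{\log^{3/2}T},\qquad \bar\eta=\eta\sqrt{\log(1/\eta)}=\Theta\big(\eta\sqrt{\log\log T}\big).$$
Logarithms are natural unless marked. Throughout, $T$ is sufficiently large in terms of $\mathcal F$ and $\sigma$, and implied constants depend only on $\mathcal F$.

### 2.2 Warm-up: Why the Dates Must Be Random

Take $D_0,D_1$ with no common optimal price and with $|\log(D_0/D_1)|\le\sigma/2$. Run a deterministic policy on $D_0$, with traffic $e^{-\sigma/2}$ and no noise, and let $(p_t)$ be its prices. Under $D_1$, the traffic $a_t=e^{-\sigma/2}D_0(p_t)/D_1(p_t)$ produces exactly the same sales. The policy thus has linear regret in one of the two cases. This applies to all three policies of [14]. If the traffic could react to the current price, the same construction would defeat randomized policies too.

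### 2.3 Dimension

We restate the definition of [14] in the form we use.

**Definition 2** (Markdown Dimension). The markdown dimension of a family is the least $d$ for which it has a $C^2$ parametrization $D(p;\theta)$, over a compact set, such that $p^*$ is Lipschitz in $\theta$ and
$$\|\theta-\theta'\|\le Ch^{-d}\max_{0\le k\le d}|D(p_k;\theta)-D(p_k;\theta')|\tag{2}$$
for all distinct prices $p_0,\dots,p_d$ whose smallest gap $h$ is sufficiently small.

**Definition 3** (Dimension up to Scale). A compact family $\mathcal F$ is *$d$-dimensional* if $\mathcal F^+=\{cD:D\in\mathcal F,\ \kappa\le c\le1/\kappa\}$ has markdown dimension $d$.

If $d=0$, all curves in $\mathcal F$ are proportional and there is nothing to learn, so we assume $d\geq1$. The role of the profile is played by the vector $\mathbf g_h(D)$ of increments $f(1-kh)-f(1-(k-1)h)$ for $k=1,\dots,d$.

**Proposition 1** (Increments Determine the Optimal Price). If $\mathcal F$ is $d$-dimensional, there are $C_0\ge1$ and $h_0\in(0,\frac1{2d}]$ such that for all $h\le h_0$ and $D,\tilde D\in\mathcal F$,
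$$|p^*(D)-p^*(\tilde D)|\le C_0h^{-d}\,\|\mathbf g_h(D)-\mathbf g_h(\tilde D)\|_\infty .$$

### 2.4 Sensitivity

We use a quantitative version of the sensitivity of [14].

**Definition 4** (Sensitivity). Let $s\ge2$ be an integer. A family of $C^1$ curves is *$s$-sensitive* if there are $c_1,C_1,\rho>0$ such that every member satisfies

- (a) $|f'(p)|\le C_1|p-p^*|^{s-1}$ and $f(p^*)-f(p)\ge c_1|p-p^*|^s$ for all $p\in P$;
- (b) $f'(p)\operatorname{sgn}(p^*-p)\ge c_1|p-p^*|^{s-1}$ whenever $|p-p^*|\le\rho$.

This does not require unimodality. The usual case is $s=2$.

**Definition 5** (Headroom and Nondegeneracy). Let $\bar p=\sup_{D\in\mathcal F}p^*(D)$. The *headroom* of $\mathcal F$ is $1-\bar p$. The family is *nondegenerate* if it contains a path $(D^\omega)_{\omega\in[0,1]}$, jointly $C^2$ in $(p,\omega)$, with $p^*(D^0)=\bar p>p^*(D^1)$.

**Proposition 2** (One-Dimensional Families). Let $\theta_0$ solve $\theta_0=1+e^{1-\theta_0}$. The following families are one-dimensional, 2-sensitive and nondegenerate, with zero headroom.

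1. **[Linear]** $D(p)=1-\theta p$ with $\theta\in[\frac12,\frac34]$.
2. **[Exponential]** $D(p)=e^{-\theta p}$ with $\theta\in[1,2]$.
3. **[Logit]** $D(p)=e^{1-\theta p}/(1+e^{1-\theta p})$ with $\theta\in[\theta_0,2\theta_0]$.

## 3 Measuring a Single Markdown

We first average out the sales noise. Cut the horizon into *blocks* of $b=\lceil\sqrt T\rceil$ rounds. Our policies change the price only between blocks. If block $i$ has price $p_{(i)}$, mean sales $\bar Y_i$ and mean traffic $\bar a_i$, its *reading* is
$$y_i=\log\big(p_{(i)}\max\{\bar Y_i,\kappa/e\}\big)=z_i+f(p_{(i)})+\xi_i,\qquad z_i=\log\bar a_i\in[-\sigma,0].$$
This equation defines the error $\xi_i$. The *clean event* $\mathcal E$ is that $|\xi_i|\le T^{-1/5}$ for all $i$. It fails with probability at most $2/T$ (Appendix B.1). The task that remains is to measure a step that we add to the fixed, unknown vector $z$.

Let $N$ be a set of consecutive blocks whose size is a power of three, at least $3^{L+1}$. Splitting it repeatedly into thirds gives a tree. For a node $I$ with left third $I^-$ and right third $I^+$, put
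$$M_I(y)=\max_{i\in I}y_i,\qquad r_I(y)=M_{I^+}(y)-M_{I^-}(y).$$

**Definition 6** (Chain and Score). A *random chain* in $N$ is a sequence $N=I_0\supset I_1\supset\dots\supset I_{L+1}$ in which each node is a uniformly random third of the previous one. Let $\psi_w$ be the projection of $\mathbb R$ onto $[-2w,2w]$. The *score* at width $w$ is
$$Z_w(y)=\sum_{k=1}^L\Big[\psi_w\big(r_{I_k}(y)\big)-\frac12\sum_{I\text{ sibling of }I_k}\psi_w\big(r_I(y)\big)\Big].$$

The maximum of $z$ can fall by at most $\sigma$ along the chain, so $|r_{I_k}(z)|=O(\sigma/L)$ at most levels. A step placed at $I_{L+1}$ shifts a constant fraction of these $L$ comparisons and leaves the siblings unchanged. The siblings therefore act as a randomized control group. Averaging over the levels gains another factor $\sqrt L$, for a precision of $\sigma/L^{3/2}$.

---

**Algorithm 1** Probe from $p$ to $p'<p$.

1. Set $L=\lfloor\frac15\log T\rfloor$ and $w=12\sigma/L$.
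2. Draw a random chain in the next $3^{L+1}$ blocks. Its last node is a uniformly random block $\tau$.
3. Post $p$ up to and including block $\tau$, and $p'$ afterwards. Let $\chi_i=\mathbf 1\{i>\tau\}$.
4. Return $\hat g=\sup\{v:Z_w(y-v\chi)\ge0\}$, or $0$ if this is not finite.

---

A probe lasts $3^{L+1}b\le T^{3/4}$ rounds.

**Theorem 1** (Accuracy of a Probe). There is an absolute constant $c\in(0,1)$ with the following property. For every traffic sequence, every history before the probe and every $1\le\lambda\le\sqrt{\log T}$,
$$\mathbb P\Big[\big|\hat g-\big(f(p')-f(p)\big)\big|>\lambda\eta\ \text{ and }\ \mathcal E\Big]\le3e^{-c\lambda^2}.$$

## 4 One-Dimensional Family

In dimension one, two markdowns suffice: one to measure and one to act. We state the policy for general $d$ because it is also optimal whenever there is headroom.

---

**Algorithm 2** Probe and Commit (PC) Policy, with spacing $h$.

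1. For $k=1,\dots,d$, probe from $1-(k-1)h$ to $1-kh$. Collect the estimates in a vector $\hat{\mathbf g}$.
2. Let $\hat D\in\mathcal F$ minimize $\|\mathbf g_h(\hat D)-\hat{\mathbf g}\|_\infty$, and let $\hat p=p^*(\hat D)$.
3. Post $\min\{1-dh,\hat p\}$ until the end.

---

**Theorem 2** (Upper Bound for PC). Let $\mathcal F$ be $d$-dimensional and $s$-sensitive. For a suitable $h$,
$$\mathrm{Reg}(\mathrm{PC},\mathcal F)=\begin{cases}O(T\eta)&\text{if }d<s,\\ O(T\eta^s)&\text{if the headroom is positive.}\end{cases}$$

These bounds are tight for *every* nondegenerate family.

**Theorem 3** (Lower Bound for Every Family). Let $\mathcal F$ be $s$-sensitive and nondegenerate. Every markdown policy $\pi$ has $\mathrm{Reg}(\pi,\mathcal F)=\Omega(T\eta^s)$. If the headroom is zero, then $\mathrm{Reg}(\pi,\mathcal F)=\Omega(T\eta)$.

**Remark 1.** When $a_t\equiv1$ is known, the families of Proposition 2 have regret $O(\log^2T)$ [14]. For any fixed $\sigma>0$, however small, their optimal regret is $\Theta(\sigma T/\log^{3/2}T)$.

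## 5 Finite-Dimensional Family

For $d\ge s$, committing after one fit is too crude. We use the fit only to get within $\rho$ of the optimal price, and then cut the price for as long as revenue visibly rises.

---

**Algorithm 3** Locate and Descend (LD) Policy.

1. Set $u=\sqrt{2/c}\;\bar\eta$, $\ h=(4C_0u/\rho)^{1/d}$ and $\Delta=u^{1/s}$.
2. Obtain $\hat p$ from steps 1 and 2 of PC. Set $q\leftarrow\min\{1-dh,\ \hat p+\rho/2\}$.
3. While $q-\Delta\ge\frac12$: probe from $q$ to $q-\Delta$, set $q\leftarrow q-\Delta$, and leave the loop if the estimate is at most $u$.
4. Post $q$ until the end.

---

**Theorem 4** (Upper Bound for $d\ge s$). If $\mathcal F$ is $d$-dimensional and $s$-sensitive with $d\ge s$, then $\mathrm{Reg}(\mathrm{LD},\mathcal F)=O(T\bar\eta^{s/d})$.

**Theorem 5** (Lower Bound for $d\ge s$). For all $d\ge s\ge2$, there is a $d$-dimensional, $s$-sensitive family of decreasing demand functions on which every markdown policy has regret $\Omega(T\bar\eta^{s/d})$.

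**Remark 2.** The $\log\log T$ in $\bar\eta$ has a simple cause. When $d\ge s$, stopping near the top price can lose a constant amount per round, so the seller must be very confident before doing so. Under arbitrary traffic, waiting does not supply this confidence. It has to come from a deeper markdown.

## 6 Infinite-Dimensional Family

Let $\mathcal U$ be the family of demand functions whose revenue is 1-Lipschitz and unimodal, that is, non-decreasing below $p^*$ and non-increasing above it. Here the seller must move in tiny steps, and the errors of successive probes would accumulate.

We avoid this by carrying out the markdown of each probe through two much faster probes. Every dyadic price interval is then measured at its own range of time scales. A random shift prevents the traffic from concentrating its variation on the scales that matter.

Set $m=\lceil\log_2(1/\eta)\rceil$ and, in this section, $L=\big\lfloor\frac{\log T}{10(2m+1)}\big\rfloor$. The *grid* consists of the prices $q_i=1-i2^{-m-1}$ for $0\le i\le2^m$. The *cells* are the dyadic subintervals of $P$ of generations $0,\dots,m$. An interval between two grid prices splits into at most $2m$ maximal cells, which we call its *pieces*. The *widths* are $w_k=12\sigma2^{-k}/L$ for $0\le k\le\lceil\log_2m\rceil$.

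---

**Algorithm 4** Nested Probing (NP) Policy.

1. Form the ternary tree on the first $3^{2L(2m+1)}$ blocks. Draw $U$ uniformly from $\{0,\dots,m\}$, and assign to the cell $P$ a uniformly random node $N_P$ of depth $2LU$.
2. For each cell $J$, from coarse to fine, draw a random chain in its node $N_J$.
   - If $J$ has generation less than $m$, split $I_{L+1}$ into its $3^{L-1}$ descendants lying $2L$ levels below $N_J$. Pick two consecutive ones uniformly. Assign the earlier to the upper half of $J$ and the later to the lower half.
   - If $J$ has generation $m$, schedule a markdown from the top of $J$ to its bottom at the end of $I_{L+1}$.
3. Start at price 1 and follow the schedule. For $i<j$ and each width $w$, let $S_w(i,j)$ be the sum of the scores $Z_w(y)$ of the pieces of $[q_j,q_i]$. Compute it as soon as their nodes have ended.
4. If some $S_w(i,j)<-17wm\sqrt L$, abandon the schedule and post $q_j$ until the end. If this never happens, finish at price $\frac12$.

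---

**Theorem 6** (Unimodal Lipschitz Revenue). We have $\mathrm{Reg}(\mathrm{NP},\mathcal U)=O\big(T\eta\,(\log\log T)^{3/2}\big)$. Every markdown policy $\pi$ has $\mathrm{Reg}(\pi,\mathcal U)=\Omega\big(T\eta\,(\log\log T)^{1/2}\big)$.

**Remark 3.** We do not close the factor $\log\log T$ between these two bounds. Also, the constants in all our policies are large. The results identify asymptotic rates and give no useful guarantee at practical horizons.

## A Omitted Proofs in Section 2

### A.1 Proof of Proposition 1

Let $D^\dagger=\frac{D(1)}{\tilde D(1)}\tilde D$. It lies in $\mathcal F^+$, has the same optimal price as $\tilde D$, and agrees with $D$ at price 1. Summing increments gives
$$|\log D-\log D^\dagger|\le d\,\|\mathbf g_h(D)-\mathbf g_h(\tilde D)\|_\infty$$
at each price $1-kh$ with $0\le k\le d$. Both curves are at most $1/\kappa$, so $|D-D^\dagger|\le\kappa^{-1}|\log D-\log D^\dagger|$. Now apply (2) and the Lipschitz property of $p^*$. $\square$

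### A.2 Proof of Proposition 2

In all three cases $\log D$ is concave in $p$, so $-C\le f''\le-1$. The derivative $f'$ vanishes at $1/(2\theta)$, $1/\theta$ and $\theta_0/\theta$, respectively. These prices lie in $P$, are Lipschitz and decreasing in $\theta$, and equal 1 at the smallest $\theta$. This proves every claim except the dimension.

Parametrize $\mathcal F^+$ by $(\log c,\theta)$. The mixed derivative $\partial_\theta\partial_p\log D$ equals
$$-(1-\theta p)^{-2},\qquad -1,\qquad -(1-D)(1+\theta pD),$$
respectively, so it is bounded away from zero. Suppose the logarithms of two members differ by at most $\varepsilon$ at two prices that are $h$ apart. Integrating the mixed derivative gives $|\theta-\theta'|=O(\varepsilon/h)$, and then $|\log c-\log c'|=O(\varepsilon/h)$. The curves are bounded away from zero, so (2) holds with $d=1$. It fails for $d=0$, because two different curves can be rescaled to meet. $\square$

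## B Proofs of Upper Bounds

We use the Azuma–Hoeffding inequality: a sum of $n$ martingale differences, each conditionally confined to an interval of length $\ell$, is at least $x$ with probability at most $\exp(-2x^2/(n\ell^2))$.

### B.1 A Single Markdown

By this inequality and a union bound, $|\bar Y_i-\bar a_iD(p_{(i)})|\le\sqrt{(\log T)/b}$ holds for all blocks with probability at least $1-2/T$. Since $\bar a_iD\ge\kappa/e$, this gives $|\xi_i|\le(e/\kappa)\sqrt{(\log T)/b}\le T^{-1/5}$. Hence $\mathbb P[\mathcal E^c]\le2/T$.

Fix a vector $z$, a width $w$ and a chain. We need three notions.

- A level $k\in\{1,\dots,L\}$ is *useful* if $I_{k+1}$ is the middle third of $I_k$ and $|r_{I_k}(z)|\le w$. Let $G_w$ be the number of useful levels.
- The *fall* of the chain is $X=M_{I_0}(z)-M_{I_{L+1}}(z)\geq0$.
- A *ramp of height* $g\ge0$ is a non-decreasing vector with values in some interval $[\alpha,\alpha+g]$, equal to $\alpha$ to the left of $I_{L+1}$ and to $\alpha+g$ to its right.

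**Lemma 1** (Properties of the Score). For every fixed $z$ and $w>0$:

- (a) The $L$ summands of $Z_w(z)$ are martingale differences with values in $[-4w,4w]$.
- (b) With probability at least $1-e^{-L/72}$, we have $G_w\ge L/4-X/w$.
- (c) For every chain and every ramp $\phi$ of height $g$,
$$Z_w(z+\phi)\ge Z_w(z)+G_w\min\{g,w\},\qquad Z_w(z-\phi)\le Z_w(z)-G_w\min\{g,w\}.$$
- (d) For all vectors $y$ and $\xi$, we have $|Z_w(y+\xi)-Z_w(y)|\le4L\|\xi\|_\infty$.

*Proof.* (a) Given $I_{k-1}$, its thirds carry three fixed numbers $\psi_w(r_I(z))$ in $[-2w,2w]$. The summand is a uniformly chosen one minus the average of the other two, so it has mean zero.

(b) Mark one third of every node $I$. If $|r_I(z)|\le w$, mark the middle third. Otherwise mark the outer third with the smaller maximum. The number of $k\in\{1,\dots,L\}$ for which $I_{k+1}$ is the marked third of $I_k$ is $\mathrm{Binomial}(L,\frac13)$. It is at least $L/4$ except with probability $e^{-L/72}$. Each such $k$ is either useful or satisfies $M_{I_{k+1}}(z)<M_{I_k}(z)-w$. The maxima never increase along the chain, so the second case occurs at most $X/w$ times.

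(c) A sibling of $I_k$ lies on one side of $I_{L+1}$. So $\phi$ is constant on it, and its value of $r$ is unchanged. On $I_k$ itself, $\min_{I_k^+}\phi\ge\max_{I_k^-}\phi$, so adding $\phi$ cannot decrease $r_{I_k}$. At a useful level, $I_k^-$ and $I_k^+$ lie on opposite sides of $I_{L+1}$. There $r_{I_k}$ increases by exactly $g$ from a value in $[-w,w]$, so $\psi_w(r_{I_k})$ increases by at least $\min\{g,w\}$. Subtracting $\phi$ is symmetric.

(d) Each $r_I$ changes by at most $2\|\xi\|_\infty$, and $\psi_w$ is 1-Lipschitz. $\square$

**Proof of Theorem 1.** Condition on the history before the probe. This fixes $p$, $p'$ and the relevant part of $z$, and the chain is independent of them. Put $g=f(p')-f(p)$ and $u=\lambda\eta$, so that $u\le\sigma/\log T\le w$. Suppose that $\mathcal E$ holds, and that
$$G_w\ge L/6\qquad\text{and}\qquad|Z_w(z)|<uL/12.\tag{3}$$
On $\mathcal E$ we have $4L\|\xi\|_\infty\le uL/12$. Since $y-(g-u)\chi=z+(f(p)+u\chi)+\xi$, parts (c) and (d) of Lemma 1 give
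$$Z_w\big(y-(g-u)\chi\big)>-\frac{uL}{12}+\frac{uL}6-\frac{uL}{12}=0.$$
In the same way, $Z_w(y-(g+u)\chi)<0$. Part (c) holds for any vector in place of $z$, so $v\mapsto Z_w(y-v\chi)$ is non-increasing. Hence $|\hat g-g|\le u$.

We have $X/w\le\sigma/w=L/12$. By parts (a) and (b), condition (3) fails with probability at most
$$e^{-L/72}+2\exp\Big(-\frac{u^2L}{4608\,w^2}\Big)\le3\exp\Big(-\frac{u^2L}{4608\,w^2}\Big),$$
where we used $u\le w$. Finally, $u^2L/w^2=\lambda^2L^3/(144\log^3T)\ge\lambda^2/(144\cdot6^3)$. $\square$

### B.2 One-Dimensional Family

**Proof of Theorem 2.** Let $\varepsilon=\|\hat{\mathbf g}-\mathbf g_h(D)\|_\infty$. The choice of $\hat D$ gives $\|\mathbf g_h(\hat D)-\mathbf g_h(D)\|_\infty\le2\varepsilon$. By Proposition 1 and the trivial bound $|\hat p-p^*|\le1$,
$$|\hat p-p^*|\le2C_0h^{-d}\min\{\varepsilon,1\}.\tag{4}$$
Integrating the tail bound of Theorem 1 up to $\lambda=\sqrt{\log T}$ gives
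$$\mathbb E\min\{\varepsilon,1\}^s\le O(\eta^s)+3dT^{-c}+2/T=O(\eta^s).$$

The final price is within $|\hat p-p^*|+(\bar p-1+dh)_+$ of $p^*$. By (1) and Definition 4(a), the regret is at most
$$dT^{3/4}+T\cdot O\big((\eta h^{-d})^s+(\bar p-1+dh)_+^s\big).$$
If $d<s$, take $h=\eta^{1/(d+1)}$. The bound becomes $O(T\eta^{s/(d+1)})$, which is $O(T\eta)$. If $\bar p<1$, take the constant $h=\min\{h_0,(1-\bar p)/d\}$, which gives $O(T\eta^s)$. $\square$

### B.3 Finite-Dimensional Family

**Proof of Theorem 4.** There are at most $d+1/\Delta=O(1/\eta)$ probes, and together they take $o(T\eta)$ rounds. By Theorem 1, the probability that $\mathcal E$ holds and a given probe errs by more than $u$ is at most $3\eta^2$. At a cost of $O(T\eta)$ in regret, we may thus assume that every error is at most $u$.

Then (4) gives $|\hat p-p^*|\le\rho/2$, so the loop starts at a price in $[p^*-dh,\ p^*+\rho]$. Let $q$ be the final price.

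*The price does not fall too far.* If the loop reaches a price at most $p^*$, the first such price is at least $p^*-dh-\Delta$. A probe from there stays within $\rho$ of $p^*$. Its true increment is at most zero by Definition 4(b), so its estimate is at most $u$ and the loop ends. Hence $q\ge p^*-dh-2\Delta$.

*The price does not stop too early.* Suppose $q>p^*$. If the loop ended because $q-\Delta<\frac12$, then $q-p^*\le\Delta$. Otherwise the last estimate was at most $u$, and Definition 4(b) gives
$$c_1\Delta(q-p^*)^{s-1}\le f(q)-f(q+\Delta)\le2u=2\Delta^s.$$
So $q-p^*=O(\Delta)$.

Each remaining round therefore costs $O(h^s+\Delta^s)=O(\bar\eta^{s/d}+\bar\eta)$. Since $d\ge s$, we have $\eta\le\bar\eta\le\bar\eta^{s/d}$, and the theorem follows. $\square$

### B.4 Infinite-Dimensional Family

We prove the upper bound of Theorem 6. We analyze the run that follows the schedule to its end, with which NP agrees until it stops. The schedule takes at most $T^{3/4}$ rounds.

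Cells with disjoint interiors receive disjoint nodes, and the higher cell comes first. The schedule is therefore monotone. Inside $N_J$ the price stays in $J$. It equals the top of $J$ before the last node of the chain of $J$, and the bottom of $J$ after that node. In particular, the scheduled price is $q_j$ when $S_w(i,j)$ is computed, so NP is a markdown policy.

Let $X_J$ be the fall of the chain of $J$. The next lemma is the purpose of the random shift.

**Lemma 2** (The Generations Share the Range of the Traffic). There is a random variable $X^*\in[0,\sigma]$ with $\mathbb EX^*\le\sigma/m$ such that $\mathbb P[X_J>x]\le4\,\mathbb P[X^*>x]$ for every cell $J$ and every $x\ge0$.

*Proof.* Take a uniformly random root-to-leaf path in the whole tree. For $0\le\beta\le2m$, let $X^{(\beta)}$ be the decrease of $M_I(z)$ along this path between depths $2L\beta$ and $2L(\beta+1)$. These decreases sum to at most $\sigma$. Let $X^*=X^{(\beta)}$ for an independent uniform $\beta$. Then $\mathbb EX^*\le\sigma/(2m+1)$.

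Let $J$ have generation $\gamma$, and put $n=3^{L-1}$. Given $U$, the node $N_J$ has depth $2L(U+\gamma)$. All the choices that lead to it are uniform, except for $\gamma$ choices that are uniform on $n-1$ of $n$ options. Its law thus has density at most $(n/(n-1))^m\le2$ with respect to the uniform law on that depth. Its chain descends $L+1\le2L$ further levels uniformly. Therefore
$$\mathbb P[X_J>x]\le\frac2{m+1}\sum_{\beta=0}^{2m}\mathbb P[X^{(\beta)}>x]\le4\,\mathbb P[X^*>x].\qquad\square$$

**The good event.** Let $S^0_w(i,j)$ be the sum $S_w(i,j)$ computed from $z$ in place of $y$. Let $\mathcal G$ be the event that

- $\mathcal E$ holds,
- the inequality of Lemma 1(b) holds for all cells and widths, and
- $|S_w^0(i,j)|\le16wm\sqrt L$ for all $i$, $j$ and $w$.

Fix $i$, $j$ and $w$. Condition on $N_P$ and on the draws made for all cells that strictly contain a piece of $[q_j,q_i]$. The nodes of the pieces are then fixed, and their chains are independent. So $S_w^0(i,j)$ is a sum of at most $2mL$ martingale differences in $[-4w,4w]$, and it violates its bound with probability at most $2e^{-4m}$.

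There are at most $4^m$ pairs $(i,j)$, at most $2^{m+1}$ cells and at most $2m$ widths. Since $L/m\to\infty$, a union bound gives $\mathbb P[\mathcal G^c]=O(2^{-m})=O(\eta)$.

On $\mathcal E$, Lemma 1(d) shows that $\xi$ changes each $S_w(i,j)$ by at most $8mLT^{-1/5}\le wm\sqrt L$.

**No early stop.** Suppose $q_j\ge p^*$. On the node of each piece of $[q_j,q_i]$, the vector of log-revenues is then a ramp. On $\mathcal G$, Lemma 1(c) gives $S_w(i,j)\ge-17wm\sqrt L$, so NP does not stop at $q_j$.

From now on, let $q_i$ be the largest grid price that is at most $p^*$. On $\mathcal G$, the final price $q$ satisfies $q\le q_i$. Put $\ell=f(q_i)-f(q)$.

**No late stop.** Fix a width $w$ and put $\delta_w=420wm/\sqrt L$. The function $f$ is $(2/\kappa)$-Lipschitz, so it changes by at most $\eta/\kappa$ between adjacent grid prices. Every width is at least $6\sigma/(mL)$. For large $T$ we therefore have $\eta/\kappa\le\delta_w\le w/2$.

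Suppose that $\mathcal G$ holds and $\ell>2\delta_w$. Let $j>i$ be the first index with $f(q_i)-f(q_j)\ge\delta_w$. This index is not random. The decline up to $q_j$ is at most $2\delta_w$, so NP went below $q_j$, and hence $S_w(i,j)\ge-17wm\sqrt L$.

On the node of each piece $J$ of $[q_j,q_i]$, the vector of log-revenues is the negative of a ramp of some height $g_J$. These heights are not random, and $\delta_w\le\sum_Jg_J\le w$. Call $J$ *rough* if $X_J>wL/12$. A piece that is not rough has at least $L/6$ useful levels. If such pieces carried at least half of $\sum_Jg_J$, Lemma 1(c) would give
$$S_w(i,j)\le17wm\sqrt L-\frac{\delta_w}2\cdot\frac L6=-18wm\sqrt L,$$
a contradiction. So the rough pieces carry more than half. By Markov's inequality and Lemma 2,
$$\mathbb P[\mathcal G,\ \ell>2\delta_w]\le2\max_J\mathbb P[X_J>wL/12]\le8\,\mathbb P[X^*>wL/12].\tag{5}$$

**Summing over the widths.** Put $x_k=\sigma2^{-k}$ and $A=10080\,m/L^{3/2}$. For $w=w_k$, inequality (5) reads
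$$\mathbb P[\mathcal G,\ \ell>Ax_k]\le8\,\mathbb P[X^*>x_k].$$
The right side vanishes for $k=0$, and the smallest $x_k$ is at most $\sigma/m$. Since $\sum_kx_k\mathbf 1\{x_k<X^*\}\le2X^*$,
$$\mathbb E[\ell\,\mathbf 1_{\mathcal G}]\le\frac{A\sigma}m+\sum_{k\ge1}2Ax_k\cdot8\,\mathbb P[X^*>x_k]\le\frac{A\sigma}m+32A\,\mathbb EX^*=O\big(\sigma L^{-3/2}\big).$$
Also $f(p^*)-f(q_i)\le\eta/\kappa$. By (1), the regret is at most $T^{3/4}+T\cdot O(\eta+\sigma L^{-3/2})=O(T\eta\,m^{3/2})$, and $m=\Theta(\log\log T)$. $\square$

## C Proofs of Lower Bounds

### C.1 Preliminaries

All our lower bounds come from one lemma. It says that random traffic can hide any difference between two log-demand curves whose total variation is $O(\eta)$.

**Lemma 3** (Hiding a Demand Curve in the Traffic). Let $D_0,D_1$ be $C^1$ demand functions, let $\zeta=f_1-f_0$, and suppose $|\zeta(1)|\le\sigma/4$. For $q\in(\frac12,1)$, put
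$$V=\int_q^1|\zeta'(p)|\,dp,\qquad\Delta_0=\inf_{p<q}\big(\max R_0-R_0(p)\big),\qquad\Delta_1=\inf_{p\ge q}\big(\max R_1-R_1(p)\big).$$
Then every markdown policy $\pi$ satisfies
$$\mathrm{Reg}(\pi,\{D_0,D_1\})\ge\frac T{8e}\min\Big\{\Delta_0,\ \Delta_1e^{-256V^2/\eta^2}\Big\}-1.$$

*Proof.* **The traffic.** Let $K=\lceil\log_2T\rceil+1\le2\log T$. Let $B$ be the 0–1 matrix whose rows are the $T$ rounds and whose columns indicate the dyadic subintervals of $\{1,\dots,2^{K-1}\}$. Each row has $K$ ones. Draw
$$H\sim\mathcal N(0,\nu^2BB^\top),\qquad\nu^2=\frac{\sigma^2}{64K\log T}.$$
Each $H_t$ has variance $K\nu^2$, so $\|H\|_\infty\le\sigma/4$ with probability at least $1-2/T$.

Under $D_0$ let $\log a_t=H_t-\sigma/2$. Under $D_1$ let $\log a_t=H_t-\sigma/2-\zeta(1)$. Both satisfy Assumption 1 when $\|H\|_\infty\le\sigma/4$. Sales are noiseless, and the policy treats any observation above 1 as 1. Call the resulting laws $\mathbb P_0$ and $\mathbb P_1$.

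**The observations.** Put $W_t=\log Y_t-\log D_0(p_t)+\sigma/2$. The price $p_t$ is a function of the seed and of $W_1,\dots,W_{t-1}$. Under $\mathbb P_0$ we have $W_t=H_t$, and under $\mathbb P_1$ we have $W_t=H_t+\zeta(p_t)-\zeta(1)$. Define a third law $\mathbb P_1'$ by
$$W_t=H_t+v_t,\qquad v_t=\zeta(\max\{p_t,q\})-\zeta(1).$$
The runs under $\mathbb P_1$ and $\mathbb P_1'$ agree until a price below $q$ has been chosen. Prices never rise, so the event $\mathcal A=\{p_{\lceil T/2\rceil}<q\}$ has the same probability under both.

**The divergence.** The matrix $BB^\top$ is positive definite, because singletons are dyadic intervals. Write $\nu^2BB^\top=\Gamma\Gamma^\top$ with $\Gamma$ lower triangular. Given the seed and the past, $(\Gamma^{-1}W)_t$ is a Gaussian of unit variance. Its mean is $0$ under $\mathbb P_0$ and $(\Gamma^{-1}v)_t$ under $\mathbb P_1'$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1')=\tfrac12\,\mathbb E_0\|\Gamma^{-1}v\|_2^2.$$

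The rows of $\nu\Gamma^{-1}B$ are orthonormal, so $\|\Gamma^{-1}Bx\|_2\le\|x\|_2/\nu$ for every $x$. The indicator $\mathbf 1_{[t,T]}$ is a sum of at most $K$ distinct columns of $B$, and hence $\|\Gamma^{-1}\mathbf 1_{[t,T]}\|_2\le\sqrt K/\nu$.

With $v_0=0$, write $v=\sum_t(v_t-v_{t-1})\mathbf 1_{[t,T]}$. Because the prices are monotone, $\sum_t|v_t-v_{t-1}|\le V$ on every run. It follows that
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1')\le\frac{V^2K}{2\nu^2}\le\frac{128V^2}{\eta^2}.$$

**The regret.** On $\mathcal A$, at least $T/2$ rounds have a price below $q$. On $\mathcal A^c$, at least $T/2$ rounds have a price of at least $q$. Averaging over the admissible traffic sequences, all of which have $a_t\geq1/e$, gives
$$\mathrm{Reg}(\pi,\{D_0,D_1\})\ge\frac T{2e}\max\big\{\Delta_0\,\mathbb P_0[\mathcal A],\ \Delta_1\,\mathbb P_1[\mathcal A^c]\big\}-1.$$
If $\mathbb P_0[\mathcal A]\ge\frac12$, we are done. Otherwise the data-processing inequality gives
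$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1')\ge\tfrac12\log\big(1/\mathbb P_1[\mathcal A^c]\big)-\log2,$$
so $\mathbb P_1[\mathcal A^c]\ge\frac14e^{-256V^2/\eta^2}$. $\square$

### C.2 Every Nondegenerate Family

**Proof of Theorem 3.** Let $(D^\omega)$ be the path of Definition 5. Optimal prices are unique, so $p^*(D^\omega)$ is continuous in $\omega$.

*The general bound.* Cut $[0,1]$ into $\lceil1/\eta\rceil$ equal parts. Across one of them, the optimal price decreases by $\Omega(\eta)$. Let $D_0$ and $D_1$ be the curves at its left and right ends, and let $q$ be the midpoint of their optimal prices. Since the path is $C^2$, both $|\zeta(1)|$ and $V$ are $O(\eta)$. By (1) and Definition 4(a), both $\Delta_0$ and $\Delta_1$ are $\Omega(\eta^s)$. Lemma 3 gives regret $\Omega(T\eta^s)$.

*Zero headroom.* Let $\omega_0<1$ be the last parameter with optimal price 1. Put $\delta=\eta^{1/s}$, and let $\omega_1$ be the first parameter after $\omega_0$ with optimal price $1-\delta$. Every $\omega>\omega_0$ has optimal price below 1, so $\omega_1\to\omega_0$ as $\delta\to0$ by the intermediate value theorem.

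Take $D_0=D^{\omega_0}$, $D_1=D^{\omega_1}$ and $q=1-\delta/2$. Then $|\zeta(1)|\le\sigma/4$ for large $T$. On $[q,1]$, both $|f_0'|$ and $|f_1'|$ are at most $C_1\delta^{s-1}$, so $V\le C_1\eta$. Both $\Delta_0$ and $\Delta_1$ are $\Omega(\delta^s)=\Omega(\eta)$. Lemma 3 gives regret $\Omega(T\eta)$. $\square$

### C.3 Finite-Dimensional Family

**Proof of Theorem 5.** We build two curves that have contact of order $d$ at the top price and peak at opposite ends of $P$. For $x\in[0,\frac12]$, let
$$\varphi_1(x)=\int_0^xt^{s-1}(t-\alpha)\big(\tfrac12-t\big)^{s-1}dt,\qquad\varphi_0(x)=\varphi_1(x)-\mu x^d.$$
If $d=s$, take $\alpha=0$ and $\mu=1$. If $d>s$, take $\alpha\in(0,\frac12)$ small enough that $\varphi_1(\frac12)>0$, and take $\mu=\alpha^{s-d}$. Define
$$D_i(p)=\frac{\exp\big(\gamma\,\varphi_i(1-p)\big)}{4p},\qquad\mathcal F=\{D_0,D_1\},$$
with $\gamma>0$ so small that $|\gamma\varphi_i'|\le\frac12$. Then each $D_i$ is decreasing and takes values in $[\frac16,1]$.

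*Sensitivity.* The function $\varphi_1$ decreases on $[0,\alpha]$ and increases on $[\alpha,\frac12]$, and its unique maximum is at $\frac12$. The ratio $\varphi_1'(x)/(\frac12-x)^{s-1}$ is bounded and has a positive limit at $\frac12$. So $D_1$ satisfies Definition 4 with $p^*=\frac12$. Next,
$$\varphi_0'(x)/x^{s-1}=(x-\alpha)\big(\tfrac12-x\big)^{s-1}-\mu d\,x^{d-s}.$$
For $x<\alpha$, the first term on the right is negative. For $x\ge\alpha$, it is at most $\frac14$, while $\mu d\,x^{d-s}\ge d$. The right side is therefore negative on $[0,\frac12]$ and bounded away from zero. So $D_0$ satisfies Definition 4 with $p^*=1$.

*Dimension.* Parametrize $cD_i\in\mathcal F^+$ by $(\log c,i)$. The optimal price is Lipschitz in this parameter. The logarithm of the ratio of two members is the polynomial
$$\log(c/c')+(i-i')\gamma\mu(1-p)^d.$$
By Lagrange interpolation, its coefficients are at most $O(h^{-d})$ times its largest absolute value at $d+1$ prices with smallest gap $h$. This proves (2). No smaller dimension works, because $D_0$ and $D_1$ differ by only $O(h^d)$ at the prices $1-kh$ for $0\le k\le d$.

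*Regret.* Here $\zeta(p)=\gamma\mu(1-p)^d$, so $\zeta(1)=0$. Take $q=1-h$, with $h$ defined by
$$V=\gamma\mu h^d=\bar\eta\sqrt{s/(512d)}.$$
Then $\Delta_0=\Omega(h^s)=\Omega(\bar\eta^{s/d})$ and $\Delta_1=\Omega(1)$. Moreover, $e^{-256V^2/\eta^2}=\eta^{s/(2d)}\ge\bar\eta^{s/d}$ for large $T$. Lemma 3 gives regret $\Omega(T\bar\eta^{s/d})$. $\square$

### C.4 Infinite-Dimensional Family

Take the pair of Appendix C.3 with $d=s=2$. Then $\alpha=0$, so both revenue functions are monotone and hence unimodal. Both are 1-Lipschitz, because $R_i\le1$ and $|f_i'|\le\frac12$. The pair therefore lies in $\mathcal U$, and every markdown policy has regret $\Omega(T\bar\eta)=\Omega\big(T\eta(\log\log T)^{1/2}\big)$ on it. This completes the proof of Theorem 6. $\square$
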